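# Deterministic Lower Bounds for Convex-Concave Saddle Point Problems with Nonlinear Coupling and a Small Jacobian at the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liu and Chang recently proposed the algorithm PDAce for convex-concave saddle point problems with a coupling term $\langle g(x),y\rangle$. Their analysis, like the known accelerated rates, requires a bound on the Jacobian of $g$ over a whole region. We study which rates are possible when a bound $M_*$ is given only at a saddle point. Let $R$ bound the initial primal distance, and let the dual domain lie in a ball of radius $B$. We consider deterministic methods that use $N$ evaluations of $g$ and of Jacobian-vector products, in unrestricted dimension. If $\langle g(\cdot),y\rangle$ is convex and $L$-smooth for every dual feasible $y$, we show that PDAce attains the primal error $\mathcal O(LR^2/N+M_*RB/N)$, and that this is optimal. If the Jacobian is $\ell$-Lipschitz, so that one may take $L=\ell B$, we prove the lower bound $\Omega(\ell BR^2/(N\log N))$ whenever $M_*\ge \ell R/N$. If $g$ is also quadratic, the optimal error is $\Theta(\ell BR^2/N^{4/3}+M_*RB/N)$, and it is attained by a new accelerated method with rollback. The lower bounds use specially constructed dual domains, which the method may know completely.

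**MSC Code:** 65K10, 68Q25, 90C25, 90C47, 90C60

## 1. Introduction

This paper concerns the oracle complexity of the problem

$$
\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L(x,y):=f(x)+h(x)+\Phi(x,y)-H^*(y),\qquad \Phi(x,y):=\langle g(x),y\rangle. \tag{1}
$$

Here $f,h,H$ are convex, $h$ is smooth, and $g$ is a differentiable mapping with Jacobian $J_g$. The function $\Phi(\cdot,y)$ is convex for every $y\in Y:=\operatorname{dom}H^*$. The associated primal objective is $P:=f+h+H\circ g$.

Li, Liu and Chang [1] proved an $\mathcal O(1/N)$ ergodic rate for their method PDAce. Its stepsizes depend on a bound $M$ for $\|J_g\|$ on a region that contains all the iterates. Such bounds can be conservative. The reference stepsizes in [1, Section 5.1] are therefore computed with $\|J_g(x^*)\|$ in place of $M$, where $(x^*,y^*)$ is a saddle point. The authors point out that their theory does not cover this substitution. We ask whether it can be justified, and how fast a method can be once it is made.

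### 1.1. Notation

Norms are Euclidean or spectral. The indicator function of a set $C$ is $\iota_C$, the all-ones vector is $\mathbf 1$, and $(s)_+:=\max\{s,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. A mapping is *quadratic* if its components are polynomials of degree at most two. For a proper closed convex $\phi$, the Moreau envelope is

$$
\operatorname{env}\phi(x):=\min_w\{\phi(w)+\tfrac12\|w-x\|^2\},
$$

and $\operatorname{Prox}_\phi(x)$ is the minimizer. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### 1.2. Related algorithms and lower bounds

Starting from $\bar x^0=x^0$ and $y^0\in Y$, PDAce performs the updates

$$
\left\{
\begin{aligned}
x^{k+1}&=\operatorname{Prox}_{\tau f}\big(\bar x^k-\tau(\nabla h(x^k)+J_g(\bar x^k)^\top y^k)\big),\\
\bar x^{k+1}&=\alpha\bar x^k+(1-\alpha)x^{k+1},\\
v^{k+1}&=g(\bar x^{k+1})-\alpha\big(g(\bar x^k)-g(x^{k+1})\big),\\
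y^{k+1}&=\operatorname{Prox}_{\sigma H^*}(y^k+\sigma v^{k+1}),
\end{aligned}\right. \tag{2}
$$

where $\alpha\in[\frac{\sqrt5-1}2,1)$ and $\sigma=\beta\tau$. It extends the golden ratio algorithm of Chang and Yang [2]. Earlier $\mathcal O(1/N)$ methods for (1) were given by Hamedani and Aybat [3] and by Zhu, Liu and Tran-Dinh [4].

With a regional Jacobian bound $M$, the curvature term can be accelerated. The methods of Zhang and Lan [5] for function constraints, and of Zoll and Grimmer [6] for nondecreasing $H$, have rates of the form

$$
\mathcal O\Big(\frac{LR^2}{N^2}+\frac{MRB}{N}\Big). \tag{3}
$$

Here $L$ is an aggregate smoothness constant, and $R$ and $B$ are primal and dual radii. Ouyang and Xu [7] proved a lower bound of this order for bilinear problems with a smooth primal term. Podlipnova et al. [8] recently settled the strongly convex-strongly concave case with general coupling and uniform Lipschitz constants. The extra cost that they attribute to nonlinearity vanishes when the coupling is affine in $y$, as it is in (1).

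In other oracle models, constants measured at the solution are known to obstruct acceleration. Woodworth and Srebro [10] show this for the variance of stochastic gradients. Goujaud, Taylor and Dieuleveut [9] prove that $LR^2/N$ is the optimal subgradient rate for convex functions with a quadratic upper bound. Their result is the closest to our first lower bound. It does not imply that bound, because our oracle returns all components of $g$ and the gradient of any chosen linear combination of them.

### 1.3. Motivations and Contributions

Two observations motivate this work.

(i) For a bilinear coupling the Jacobian is constant. Bilinear hard instances therefore cannot distinguish $M$ from a bound $M_*\ge\|J_g(x^*)\|$. They leave open whether (3) holds with $M_*$ in place of $M$.

(ii) If $J_g$ is $\ell$-Lipschitz, inserting $M\approx M_*+\ell R$ into (3) gives back the unaccelerated term $\ell BR^2/N$. Deciding whether this loss is real requires nonlinear hard instances.

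Our results concern bounded dual domains, globally smooth couplings, and deterministic methods in the dimension-free model of Section 2.3.

(i) **PDAce needs only $M_*$, and it is then optimal.** Suppose that every $\Phi(\cdot,y)$, $y\in Y$, is convex and $L$-smooth. Then PDAce attains the error $\mathcal O(LR^2/N+M_*RB/N)$ when $h=0$. A matching lower bound holds, even for quadratic $g$.

(ii) **A Lipschitz Jacobian gains at most a logarithm.** In terms of the constant $\ell B$ used in [1], every method has worst-case error $\Omega(\ell BR^2/(N\log N))$, provided $M_*\ge\ell R/N$. Hence no deterministic method has a guarantee $\mathcal O(\ell BR^2/N^{1+\epsilon}+M_*RB/N)$ with $\epsilon>0$.

(iii) **For quadratic couplings the exponent is exactly $4/3$.** For every $M_*\ge0$, the optimal error is $\Theta(\ell BR^2/N^{4/3}+M_*RB/N)$.

The lower bounds are worst cases over dual domains. They are not asserted for a prescribed domain such as the simplex.

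### 1.4. Organization

Section 2 fixes the assumptions and the oracle model. Section 3 proves the two upper bounds. Section 4 constructs the hard instances and collects the minimax rates in Theorem 5. Section 5 discusses what remains open. One technical lemma is proved in Appendix A.

## 2. Preliminaries

### 2.1. Fundamental assumptions

Let $R,B,L,\ell>0$ and $M_*,L_h\ge0$.

**Assumption 1.** Every $y\in Y$ satisfies $\|y\|\le B$. A point $x^0\in\operatorname{dom}f$ is given, and (1) has a saddle point $(x^*,y^*)$ with $\|x^0-x^*\|\le R$ and $\|J_g(x^*)\|\le M_*$.

**Assumption 2.** The functions $f$ and $H$ are proper, closed and convex, and $h$ is convex and $L_h$-smooth on $\mathbb R^n$. The mapping $g$ is continuously differentiable. For every $y\in Y$, the function $\Phi(\cdot,y)$ is convex and $L$-smooth on $\mathbb R^n$.

**Assumption 3.** The Jacobian $J_g$ is $\ell$-Lipschitz on $\mathbb R^n$.

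Whenever Assumption 3 is imposed, we take $L=\ell B$. The conditions in [1] are only local. Ours are more restrictive for the upper bounds, and they make the lower bounds correspondingly stronger.

### 2.2. Some fundamental lemmas

The next two lemmas are standard; see [17, Chapters 5 and 6].

**Lemma 1.** *Let $\phi$ be proper, closed and convex, let $\lambda>0$, and let $z=\operatorname{Prox}_{\lambda\phi}(x-\lambda s)$. For every $w\in\operatorname{dom}\phi$,*

$$
\lambda\big(\phi(z)-\phi(w)+\langle s,z-w\rangle\big)\le\langle z-x,w-z\rangle=\tfrac12\big(\|x-w\|^2-\|z-w\|^2-\|z-x\|^2\big).
$$

*The proximal mapping is nonexpansive. The function $\operatorname{env}\phi$ is convex and $1$-smooth, with gradient $I-\operatorname{Prox}_\phi$.*

**Lemma 2.** *If $\phi$ is convex and $L$-smooth on $\mathbb R^n$, then*

$$
\frac1{2L}\|\nabla\phi(w)-\nabla\phi(x)\|^2\le\phi(w)-\phi(x)-\langle\nabla\phi(x),w-x\rangle\le\frac L2\|w-x\|^2,
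$$

*and $I-\lambda\nabla\phi$ is nonexpansive for $0\le\lambda\le2/L$.*

We also use the fact that a function with a Lipschitz gradient is convex if its Hessian is positive semidefinite almost everywhere.

### 2.3. The oracle model and the restricted primal-dual merit function

A *method* knows $f,h,H,x^0$, the dimensions and the constants above. It learns about $g$ only through calls

$$
(x,y,d)\longmapsto\big(g(x),\ J_g(x)^\top y,\ J_g(x)d\big),\qquad x,d\in\mathbb R^n,\quad y\in\mathbb R^m .
$$

Its queries and its output $\hat x$ are arbitrary deterministic functions of the known data and the earlier answers. No span condition is imposed, and queries need not be feasible. The *error* is $P(\hat x)-P^*$, where $P^*:=P(x^*)=\mathcal L(x^*,y^*)$.

The merit function used in [1] is

$$
G_{\mathcal S}(\hat x,\hat y)=\sup_{(x,y)\in\mathcal S}\{\mathcal L(\hat x,y)-\mathcal L(x,\hat y)\}.
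$$

If $\mathcal S\supset\{x^*\}\times Y$, then $G_{\mathcal S}(\hat x,\hat y)\ge P(\hat x)-P^*$. So our lower bounds also hold for this function.

Since $h$ is known, it can be absorbed into $f$, and we define the minimax errors with $h=0$. Each is the infimum, over methods making at most $N$ calls, of the worst error over instances of all dimensions:

- $\varepsilon_N^{L}$ refers to instances satisfying Assumptions 1 and 2;
- $\varepsilon_N^{\ell}$ refers to instances satisfying Assumptions 1–3;
- $\varepsilon_N^{\rm quad}$ refers to instances satisfying Assumptions 1–3 with quadratic $g$.

## 3. The algorithms and convergence analysis

### 3.1. PDAce with the Jacobian norm at the saddle point

Set $s^k:=J_g(\bar x^k)^\top y^k$ and $e^k:=s^k-J_g(x^*)^\top y^k$. We add one term to the Lyapunov function of [1]:

$$
\mathcal E_k(y):=\frac{\|\bar x^k-x^*\|^2}{1-\alpha}+\frac{\|y^{k-1}-y\|^2}\beta+\tau L_h\|x^k-x^{k-1}\|^2+\frac{\tau}{2L}\|e^{k-1}\|^2 .
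$$

The new term is controlled by the left inequality of Lemma 2, a device familiar from stochastic gradient analysis (see [10]).

**Lemma 3.** *Let Assumptions 1 and 2 hold, let $\alpha\in[\frac{\sqrt5-1}2,1)$, and suppose that*

$$
\tau\sigma M_*^2+\tau(4L+2L_h)\le1/\alpha. \tag{4}
$$

*Then the iterates of (2) satisfy, for all $k\ge1$ and $y\in Y$,*

$$
2\tau\big(\mathcal L(x^k,y)-\mathcal L(x^*,y^k)\big)\le\mathcal E_k(y)-\mathcal E_{k+1}(y).
$$

*Proof.* Write $\Delta:=x^{k+1}-x^k$, and note that $x^k-\bar x^k=\alpha(x^k-\bar x^{k-1})$. As in [1], apply Lemma 1 to $x^{k+1}$, $x^k$ and $y^k$, with the test points $x^*$, $x^{k+1}$ and $y$, respectively. Together with the convexity of $h$, this gives

$$
\begin{aligned}
\tau\big(\mathcal L(x^k,y)-\mathcal L(x^*,y^k)\big)\le{}&\langle x^{k+1}-\bar x^k,x^*-x^{k+1}\rangle+\tfrac1\alpha\langle x^k-\bar x^k,\Delta\rangle+\tfrac1\beta\langle y^k-y^{k-1},y-y^k\rangle\\
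&+\tau\langle\nabla h(x^{k-1})-\nabla h(x^k),\Delta\rangle+\tau C_k,
\end{aligned} \tag{5}
$$

where

$$
C_k:=\langle s^k,x^*-x^{k+1}\rangle+\langle s^{k-1},\Delta\rangle+\langle v^k-g(x^*),y^k\rangle+\langle g(x^k)-v^k,y\rangle .
$$

Lemma 2, applied with base point $\bar x^k$, yields

$$
\begin{aligned}
\langle v^k,y^k\rangle&\le\Phi(\bar x^k,y^k)+\langle s^k,x^k-\bar x^k\rangle+\tfrac{\alpha L}2\|x^k-\bar x^k\|^2,\\
\langle g(x^*),y^k\rangle&\ge\Phi(\bar x^k,y^k)+\langle s^k,x^*-\bar x^k\rangle+\tfrac1{2L}\|e^k\|^2,\\
\langle g(x^k)-v^k,y\rangle&=\alpha\Phi(\bar x^{k-1},y)+(1-\alpha)\Phi(x^k,y)-\Phi(\bar x^k,y)\le\tfrac{(1-\alpha)L}{2\alpha}\|x^k-\bar x^k\|^2 .
\end{aligned}
$$

Hence

$$
C_k\le\langle s^{k-1}-s^k,\Delta\rangle-\tfrac1{2L}\|e^k\|^2+\tfrac L{2\alpha}\|x^k-\bar x^k\|^2.
$$

We have $s^{k-1}-s^k=e^{k-1}-e^k+J_g(x^*)^\top(y^{k-1}-y^k)$. Young's inequality therefore gives

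$$
2\tau C_k\le\frac\tau{2L}\big(\|e^{k-1}\|^2-\|e^k\|^2\big)+\frac{\|y^k-y^{k-1}\|^2}\beta+(4\tau L+\tau\sigma M_*^2)\|\Delta\|^2+\frac{\tau L}\alpha\|x^k-\bar x^k\|^2 .
$$

The other terms of (5) satisfy

$$
\begin{aligned}
2\langle x^{k+1}-\bar x^k,x^*-x^{k+1}\rangle&=\tfrac1{1-\alpha}\big(\|\bar x^k-x^*\|^2-\|\bar x^{k+1}-x^*\|^2\big)-(1+\alpha)\|x^{k+1}-\bar x^k\|^2,\\
2\langle x^k-\bar x^k,\Delta\rangle&=\|x^{k+1}-\bar x^k\|^2-\|x^k-\bar x^k\|^2-\|\Delta\|^2,\\
2\langle y^k-y^{k-1},y-y^k\rangle&=\|y^{k-1}-y\|^2-\|y^k-y\|^2-\|y^k-y^{k-1}\|^2,\\
2\langle\nabla h(x^{k-1})-\nabla h(x^k),\Delta\rangle&\le L_h\|x^k-x^{k-1}\|^2+L_h\|\Delta\|^2 .
\end{aligned}
$$

Consequently, twice the left side of (5) is at most $\mathcal E_k(y)-\mathcal E_{k+1}(y)$ minus

$$
\Big(1+\alpha-\frac1\alpha\Big)\|x^{k+1}-\bar x^k\|^2+\frac{1-\tau L}\alpha\|x^k-\bar x^k\|^2+\Big(\frac1\alpha-\tau\sigma M_*^2-4\tau L-2\tau L_h\Big)\|\Delta\|^2 .
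$$

All three coefficients are nonnegative. ∎

**Theorem 1 (Ergodic rate of PDAce).** *Let Assumptions 1 and 2 hold. Choose $\alpha=2/3$, $\beta=B^2/R^2$ and $1/\tau=4L+2L_h+2M_*B/R$. Then $X_K:=\frac1K\sum_{k=1}^Kx^k$ is computed with at most $3K-2$ calls, and*

$$
P(X_K)-P^*\le\frac{(28L+14L_h)R^2+14M_*RB}{K}.
$$

*Proof.* Since $\tau\sigma M_*^2=(\tau M_*B/R)^2\le2\tau M_*B/R$, condition (4) holds. We have

$$
x^*=\operatorname{Prox}_{\tau f}\big(x^*-\tau\nabla h(x^*)-\tau J_g(x^*)^\top y^*\big),
$$

and the gradient step for $h+\Phi(\cdot,y^0)$ is nonexpansive. Thus $\|x^1-x^*\|\le R+\tau M_*\|y^0-y^*\|\le2R$. It follows that $\|\bar x^1-x^*\|\le4R/3$ and $\|x^1-x^0\|\le3R$. Also $\|e^0\|\le LR$. Therefore

$$
\mathcal E_1(y)\le\big(\tfrac{16}3+4+9\tau L_h+\tfrac12\tau L\big)R^2\le14R^2\qquad(y\in Y).
$$

Sum Lemma 3 over $k$, and use $\mathcal L(x^*,y^k)\le P^*$ and the convexity of $\mathcal L(\cdot,y)$. This gives $\mathcal L(X_K,y)-P^*\le7R^2/(\tau K)$. Now take the supremum over $y\in Y$. The point $x^1$ costs one call, and each later iterate costs at most three. ∎

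**Remark 1.** For affine $g$ and $h=0$, every $L>0$ is admissible. Condition (4) then covers the classical range $\tau\sigma\|J_g\|^2<1/\alpha$ of [2]. The nonlinear analysis in [1] requires $\tau\sigma\|J_g\|^2<1/(6\alpha)$ in this case.

### 3.2. An accelerated method for quadratic couplings

In this subsection, Assumptions 1–3 hold, $h=0$, and $g$ is quadratic. Then $J_g$ is affine in $x$. A large Jacobian-vector product therefore yields a half-space that contains $x^*$ and is far from the query point.

The inner step below combines Tseng's form of acceleration [13] with the predictor-corrector multiplier update of Chen and Teboulle [14]. Turning a failed norm test into progress is in the spirit of Karmarkar, O'Carroll and Sidford [15], who use such tests for bilinear games.

**Algorithm 1 (Accelerated primal-dual method with rollback).**

**Initialization.** Choose an integer $T\ge1$ and set

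$$
M=M_*+\frac{4\ell R}T,\qquad \beta=\frac{B^2}{R^2},\qquad \eta=\min\Big\{\frac1{4\ell B},\frac R{2MBT}\Big\},\qquad a_k=\eta k,\qquad A_k=\frac{\eta k(k+1)}2 .
$$

The first epoch starts from $u^0=x^0$ and any $y^0\in Y$.

**Main iteration.** Run $T^2$ epochs. An epoch that starts from $(u^0,y^0)$ sets $z^0=u^0$ and performs the following steps for $k=1,\dots,T$.

*Step 1.* Set $x^k=(A_{k-1}z^{k-1}+a_ku^{k-1})/A_k$ and $\hat g_k(u):=g(x^k)+J_g(x^k)(u-x^k)$. Compute

$$
\begin{aligned}
\tilde y^k&=\operatorname{Prox}_{\beta a_kH^*}\big(y^{k-1}+\beta a_k\hat g_k(u^{k-1})\big),\\
u^k&=\operatorname{Prox}_{a_kf}\big(u^{k-1}-a_kJ_g(x^k)^\top\tilde y^k\big),\\
y^k&=\operatorname{Prox}_{\beta a_kH^*}\big(y^{k-1}+\beta a_k\hat g_k(u^k)\big),\\
z^k&=(A_{k-1}z^{k-1}+a_ku^k)/A_k .
\end{aligned}
$$

*Step 2.* Let $d=u^k-u^{k-1}$. If $\|J_g(x^k)d\|\le M\|d\|$, the test is passed. Otherwise *roll back* as follows. Define

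$$
e=\frac{J_g(x^k)d}{\|J_g(x^k)d\|},\qquad c(x)=\frac{\langle e,J_g(x)d\rangle}{\|d\|}.
$$

Choose $i<k$ with $c(u^i)>M$, record $(A_i,z^i)$, and end the epoch. The next epoch starts from $y^i$ and the projection of $u^i$ onto $\{x:c(x)\le M_*\}$.

If all $T$ tests are passed, record $(A_T,z^T)$ and start the next epoch from $(u^T,y^T)$.

**Output.** Return the average $\hat x$ of all recorded points, with the recorded weights.

For $y\in Y$, let $\Psi_y(u,y'):=\frac12\|u-x^*\|^2+\frac1{2\beta}\|y'-y\|^2$.

**Lemma 4.** *Each epoch is well defined and uses at most $3T+2$ calls. Suppose that it starts from $(u^0,y^0)$, records $(A,z)$, and passes $(u^+,y^+)$ to the next epoch. Then, for all $y\in Y$,*

$$
A\big(\mathcal L(z,y)-P^*\big)\le\Psi_y(u^0,y^0)-\Psi_y(u^+,y^+), \tag{6}
$$

*where the left side is read as zero if $A=0$. After a rollback, $8R^2/T^2$ may be subtracted from the right side.*

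*Proof.* Suppose that step $k$ passes the test. We have $z^k-x^k=a_kd/A_k$ and $La_k^2/A_k\le\frac12$. Lemma 2 therefore gives

$$
A_k\Phi(z^k,y)\le A_{k-1}\Phi(z^{k-1},y)+a_k\langle\hat g_k(u^k),y\rangle+\tfrac14\|d\|^2 .
$$

By Lemma 1 and the inequality $\langle\hat g_k(x^*),\tilde y^k\rangle\le\Phi(x^*,\tilde y^k)$,

$$
a_k\big(f(u^k)-f(x^*)+\langle\hat g_k(u^k),\tilde y^k\rangle-\Phi(x^*,\tilde y^k)\big)\le\tfrac12\big(\|u^{k-1}-x^*\|^2-\|u^k-x^*\|^2-\|d\|^2\big).
$$

Apply Lemma 1 to $y^k$ with test point $y$, and to $\tilde y^k$ with test point $y^k$. The sum yields

$$
\begin{aligned}
a_k\big(H^*(\tilde y^k)-H^*(y)+\langle\hat g_k(u^k),y-\tilde y^k\rangle\big)\le{}&\tfrac1{2\beta}\big(\|y^{k-1}-y\|^2-\|y^k-y\|^2\big)\\
&+a_k\langle J_g(x^k)d,y^k-\tilde y^k\rangle-\tfrac1{2\beta}\|y^k-\tilde y^k\|^2 .
\end{aligned}
$$

The last line is at most $\frac12\beta a_k^2M^2\|d\|^2\le\frac18\|d\|^2$. Add the three inequalities, use the convexity of $f$ and $\mathcal L(x^*,\tilde y^k)\le P^*$, and sum over $k$. If steps $1,\dots,i$ all pass, we obtain

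$$
A_i\big(\mathcal L(z^i,y)-P^*\big)\le\Psi_y(u^0,y^0)-\Psi_y(u^i,y^i). \tag{7}
$$

With $i=T$, this proves (6) for an epoch without rollback.

Now suppose that step $k$ fails. The function $c$ is affine and $\ell$-Lipschitz, with $c(x^*)\le M_*$ and $c(x^k)>M$. Since $x^k$ is a convex combination of $u^0,\dots,u^{k-1}$, the required index $i$ exists. The point $u^i$ has distance at least $(M-M_*)/\ell=4R/T$ from the half-space $\{c\le M_*\}$, which contains $x^*$. Hence

$$
\|u^+-x^*\|^2\le\|u^i-x^*\|^2-16R^2/T^2.
$$

Together with (7), this proves the claim for a rollback.

Step 1 and the test use three calls. Two further calls determine $c$, because $\nabla c=(J_g(x^k+d)-J_g(x^k))^\top e/\|d\|$. ∎

**Theorem 2 (Accelerated rate for quadratic couplings).** *Let Assumptions 1–3 hold, with $h=0$ and $g$ quadratic. Algorithm 1 uses at most $5T^3$ calls, and*

$$
P(\hat x)-P^*\le\frac{80\,\ell BR^2}{T^4}+\frac{20\,M_*RB}{T^3}.
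$$

*Proof.* The number of calls is at most $T^2(3T+2)\le5T^3$. Initially $\Psi_y\le\frac52R^2$ for every $y\in Y$.

First sum Lemma 4 over the epochs with $y=y^*$. The left sides are nonnegative, so there are at most $\frac5{16}T^2$ rollbacks. The total recorded weight is thus at least $\frac12T^2A_T\ge\eta T^4/4$.

Next sum (6) with an arbitrary $y\in Y$. By convexity,

$$
\mathcal L(\hat x,y)-P^*\le\frac{10R^2}{\eta T^4}=\max\Big\{\frac{40\ell BR^2}{T^4},\frac{20MRB}{T^3}\Big\}.
$$

Substitute the value of $M$ and take the supremum over $y$. ∎

## 4. Lower complexity bounds

### 4.1. From chains to saddle point problems

We use the resisting oracle of Nemirovsky [11], applied to zero-chains as in [7, 12]. There is one new difficulty. The dual directions must stay hidden although $Y$ is known, while $\Phi(\cdot,y)$ must be convex for *every* $y\in Y$. A tensor construction meets both requirements.

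Let $E_k\subset\mathbb R^p$ be the span of the first $k$ coordinate vectors, with $E_0=\{0\}$. Let $p,q\ge2N$, and let $\phi_0,\dots,\phi_q$ be continuously differentiable functions on $\mathbb R^p$. Put $g_0:=\phi_0$ and $g_i:=\phi_i-\phi_{i-1}$. We call $(\phi_i)$ a *chain* if the following conditions hold.

- **(C1)** The functions $\phi_q$ and $2\phi_{i-1}-\phi_i$, $1\le i\le q$, are convex.
- **(C2)** If $0\le k\le2N-2$ and $x\in E_k$, then $g_i(x)=0$ for $i>k+1$, and $\nabla g_i(x)\in E_{k+2}$ for $i\le k+1$.

Let $\mathcal F$ be the convex hull of the functions in (C1). Since $\phi_{i-1}$ is the midpoint of $\phi_i$ and $2\phi_{i-1}-\phi_i$, every $\phi_i$ belongs to $\mathcal F$.

**Lemma 5.** *Fix a chain and positive weights $b=(b_0,\dots,b_q)$. There is a compact convex set $Y$ in the ball of radius $\|b\|$, depending only on $N$ and $b$, with the following property. Take $n=p+2N+1$, $f=h=0$, $H^*=\iota_Y$ and $x^0=0$. For every method making at most $N$ calls, there are a matrix $V\in\mathbb R^{n\times p}$ with orthonormal columns and orthonormal vectors $u_0,\dots,u_q$ such that, for*

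$$
g(x):=\sum_{i=0}^q b_i^{-1}g_i(V^\top x)\,u_i, \tag{8}
$$

*(a) $\{\Phi(\cdot,y):y\in Y\}=\{\phi\circ V^\top:\phi\in\mathcal F\}$;*

*(b) the output of the method satisfies $V^\top\hat x\in E_{2N}$.*

*Proof.* Let $w=(w_1,\dots,w_q)$ be a sequence of unit vectors in $\mathbb R^{N+1}$, and put $\hat w_i:=(1,w_i)/\sqrt2$. Define

$$
u_0(w):=1\in\mathbb R,\qquad u_i(w):=\hat w_1\otimes\cdots\otimes\hat w_{i-1}\otimes w_i .
$$

Let $\mathbb R^m$ be the orthogonal direct sum of these $q+1$ spaces, so that the vectors $u_i(w)$ are orthonormal. Put $y(w):=\sum_ib_iu_i(w)$, and let $Y$ be the convex hull of all the points $y(w)$. Each of them has norm $\|b\|$.

(a) Let $u_i=u_i(w)$ in (8), and let $w'$ be any other sequence. Put

$$
t_i:=\langle w_i,w_i'\rangle,\qquad \pi_0:=1,\qquad \pi_i:=\prod_{j\le i}\frac{1+t_j}2 .
$$

Then $1=\pi_0\ge\dots\ge\pi_q\ge0$, and $\langle u_i(w),u_i(w')\rangle=\pi_{i-1}t_i=2\pi_i-\pi_{i-1}$ for $i\ge1$. As a function of $V^\top x$, the coupling $\Phi(x,y(w'))$ therefore equals

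$$
\phi_0+\sum_{i=1}^q(2\pi_i-\pi_{i-1})g_i=\pi_q\phi_q+\sum_{i=1}^q(\pi_{i-1}-\pi_i)(2\phi_{i-1}-\phi_i).
$$

The identity follows by comparing the coefficients of each $g_i$. The right side lies in $\mathcal F$. The choice $w'=w$ gives $\phi_q$, and changing only the sign of $w_i$ gives $2\phi_{i-1}-\phi_i$. Taking convex hulls proves (a).

(b) We may assume that the method makes exactly $N$ calls. We choose $w$ and the columns $v_i$ of $V$ while it runs. At the $j$-th query $(x^j,y^j,d^j)$, do the following.

- Extend the orthonormal family $(v_i)$ by $v_{2j-1}$ and $v_{2j}$, both orthogonal to $x^1,d^1,\dots,x^j,d^j$.
- In increasing order, fix the undetermined $w_i$ with $i\le2j-1$ so that $u_i\perp y^1,\dots,y^{j-1}$.

After the output, choose the remaining $v_i$ orthogonal to $\hat x$ and to all $x^j,d^j$. Choose the remaining $w_i$ so that $u_i\perp y^1,\dots,y^N$. These choices are possible. The dimension $n$ leaves room for the $v_i$. Once $w_1,\dots,w_{i-1}$ are fixed, $w_i\in\mathbb R^{N+1}$ is subject to at most $N$ homogeneous linear equations.

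For the final mapping $g$, we have $V^\top x^j,V^\top d^j\in E_{2j-2}$ and $\langle u_i,y^j\rangle=0$ for $i>2j-1$. By (C2), each $g_i$ with $i>2j-1$ vanishes on $E_{2j-2}$, and so do its derivatives along that subspace. The other $g_i$ have gradients in $E_{2j}$ there. Hence $g(x^j)$, $J_g(x^j)d^j$ and $J_g(x^j)^\top y^j$ depend only on vectors fixed by the $j$-th query. They can be returned at that time, and the whole transcript is that of the final instance. By construction, $V^\top\hat x\in E_{2N}$. ∎

We record three consequences for the instance (8).

1. Suppose that all $\phi_i$ vanish at a point $x^\circ$, and that some $\phi\in\mathcal F$ has $\nabla\phi(x^\circ)=0$. Then $x^*=Vx^\circ$ satisfies $g(x^*)=0$, and it forms a saddle point with any $y^*\in Y$ representing $\phi$. Thus $P^*=0$, and the error is at least $\inf_{E_{2N}}\phi_q$.
2. If $\sum_ic_ig_i/b_i$ is $\ell$-smooth whenever $\|c\|\le1$, then $J_g$ is $\ell$-Lipschitz.
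3. Replacing $g$ by $s\,g(\cdot/\lambda)$ and $Y$ by $\mu Y$ multiplies $(R,B,M_*,\ell,L)$ by $(\lambda,\mu,s/\lambda,s/\lambda^2,s\mu/\lambda^2)$, and the error by $s\mu$. The ratios of the error to $M_*RB$, $LR^2$ and $\ell BR^2$ are unchanged, and so is $M_*/(\ell R)$. It therefore suffices to prove each lower bound in one normalization.

**Remark 2.** The set $Y$ above has exponential dimension. If $Y$ is accessed only through projections, as in PDAce, a polytope of dimension $\mathcal O(N)$ suffices for all the chains below. Take orthonormal vectors $u_i\in\mathbb R^{q+N+1}$ and

$$
Y=\operatorname{conv}\Big\{\sum_{i\le k}b_iu_i:0\le k\le q\Big\},
$$

and let each call also return the projection of $y^j$ onto $Y$. This projection is a weighted isotonic regression with bounds. Deleting the components with $i>2j-1$ maps $Y$ into itself, so the projection depends only on $u_0,\dots,u_{2j-1}$. The proof of (b) therefore carries over, with the $u_i$ chosen directly. The family $\mathcal F$ becomes $\operatorname{conv}\{\phi_i\}$, which contains all the functions used below to identify saddle points and to bound the error.

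### 4.2. Affine and quadratic couplings

Let $q=2N$ and $p=q+1$, and fix an integer $T\ge1$. For $x\in\mathbb R^p$, put $\xi:=\mathbf 1-x$, and set $\xi_i:=0$ for $i\le0$. Define the increments and the trailing averages

$$
\delta_i:=\xi_{i+1}-\xi_i,\qquad \omega_i:=\frac{\xi_i+\xi_{i-1}+\dots+\xi_{i-T+1}}T\qquad(i\le q).
$$

Write $\delta=(\delta_0,\dots,\delta_q)$, and consider

$$
\phi_k:=2T\|\delta\|^2+\sum_{i=1}^k\omega_i\delta_i,\qquad0\le k\le q. \tag{9}
$$

The sum is a discrete version of $\int\xi\,d\xi$. Averaging reduces the curvature of its terms by a factor $\sqrt T$, but restoring convexity costs a multiple of $T\|\delta\|^2$. The exponent $4/3$ comes from balancing these two effects.

**Lemma 6.** *The functions (9) form a chain, and*

$$
\phi_k\ge\tfrac12\xi_{k+1}^2+\tfrac32T\|\delta\|^2\qquad(0\le k\le q). \tag{10}
$$

*Proof.* We have

$$
\xi_i-\omega_i=\sum_{s=1}^{T-1}\Big(1-\frac sT\Big)\delta_{i-s},\qquad 2\xi_i\delta_i=\xi_{i+1}^2-\xi_i^2-\delta_i^2 .
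$$

Since $\omega_0=\xi_0=0$, summation gives

$$
\sum_{i=1}^k\omega_i\delta_i=\frac12\xi_{k+1}^2-\frac12\sum_{i,j=0}^k\Big(1-\frac{|i-j|}T\Big)_+\delta_i\delta_j . \tag{11}
$$

The matrix in the double sum is symmetric and nonnegative, with row sums at most $T$. Its norm is thus at most $T$, which proves (10).

Next, $|\xi_k-\omega_k|\le\sqrt T\|\delta\|$. So for $k\ge1$,

$$
|g_k|=|\omega_k\delta_k|\le\tfrac12\xi_k^2+\big(\tfrac12+\sqrt T\big)\|\delta\|^2\le\phi_{k-1}. \tag{12}
$$

Thus $\phi_q$ and $2\phi_{k-1}-\phi_k=\phi_{k-1}-g_k$ are nonnegative quadratic forms in $\xi$. This proves (C1).

If $x\in E_k$, then $\delta_i=0$ for $i>k$. Hence $g_i(x)=0$ for $i>k$, and $\nabla g_0(x)\in E_{k+1}$. For $i\ge1$, the function $g_i$ depends only on $x_1,\dots,x_{i+1}$. This proves (C2). ∎

**Theorem 3 (Lower bounds for affine and quadratic couplings).** *Fix $N\ge1$, the constants of Section 2.1, and a deterministic method making at most $N$ calls. There are instances with $f=h=0$ that satisfy Assumptions 1 and 2 and have the following properties, respectively.*

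*(i) The mapping $g$ is affine, and the error is at least $M_*RB/(7N)$.*

*(ii) The mapping $g$ is quadratic, and the error is at least $LR^2/(204N)$.*

*(iii) The mapping $g$ is quadratic, Assumption 3 holds, and the error is at least $\ell BR^2/(400N^{4/3})$.*

*In (ii) and (iii), the Jacobian vanishes at every saddle point.*

Part (i) is the classical bilinear bound [7, 11]. It is included to keep the paper self-contained.

*Proof.* (i) The case $M_*=0$ is trivial. Otherwise take $p=q=2N+1$, $\phi_0=0$, $\phi_i=1-x_i$ and $b=\mathbf 1$. This is a chain, and consequence 1 applies with $x^\circ=\mathbf 1$ and $\phi=\phi_0$. The error is at least $1$. We may take $M_*=2$, $R=\sqrt{2N+1}$ and $B=\sqrt{2N+2}$, so that $M_*RB\le7N$.

For (ii) and (iii), use the chain (9) with $b_0=\sqrt q$ and $b_i=1$ for $i\ge1$. All $\phi_i$ and their gradients vanish at $x^\circ=\mathbf 1$. By (10), this point is the only minimizer of $\phi_q$. So every primal solution has $V^\top x=x^\circ$ and $J_g(x)=0$. We have $R^2=q+1\le3N$ and $B=\sqrt{2q}$. On $E_{2N}$ we have $\xi_{q+1}=1$, so the error is at least $\frac12$. Note also that $\|\delta\|\le2\|\xi\|$.

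(ii) Let $T=1$. By (11), $\phi_k\le\frac{17}2\|\xi\|^2$. By (12), every function in (C1) is then at most $17\|\xi\|^2$. So $L=34$ is admissible, and $LR^2\le102N$.

(iii) We have $0\le g_0\le8T\|\xi\|^2$ and $|\omega_i|\le\|\xi\|/\sqrt T$. For $\|c\|\le1$, the Cauchy–Schwarz inequality gives

$$
\Big|\sum_{i=0}^q\frac{c_ig_i}{b_i}\Big|\le\frac{8T}{\sqrt q}\|\xi\|^2+\max_i|\omega_i|\,\|\delta\|\le\Big(\frac{8T}{\sqrt q}+\frac2{\sqrt T}\Big)\|\xi\|^2 .
$$

The sum is a quadratic form in $\xi$, so its Hessian has norm at most $16T/\sqrt q+4/\sqrt T$. With $T=\lceil q^{1/3}\rceil$, we may take $\ell=36q^{-1/6}$. Then

$$
\ell BR^2\le108\sqrt2\,(2N)^{1/3}N\le200N^{4/3},
$$

which completes the proof. ∎

### 4.3. General couplings with a Lipschitz Jacobian

By Theorem 2, quadratic instances cannot give a stronger bound. We now start from the affine chain and switch its coupling off near the solution. This destroys convexity, so we add a function that restores it without revealing any hidden direction. That function must be sufficiently curved in every coordinate, yet small on monotone vectors.

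Let $\nu$ be a power of two, let $\Lambda:=1+\log_2\nu$, and set

$$
\mathcal K:=\{\xi\in\mathbb R^\nu:0\le\xi_1\le\dots\le\xi_\nu\le1\}.
$$

The next lemma is the familiar dyadic factorization of partial sums, used for example in [16].

**Lemma 7.** *There is a positive definite quadratic form $Q$ on $\mathbb R^\nu$ such that*

$$
Q(\xi)\le\|\xi\|^2,\qquad \max_i\xi_i^2\le\Lambda Q(\xi),\qquad Q\le\Lambda\ \text{ on }\mathcal K .
$$

*Proof.* Put $Q(\xi):=\min\{\sum_Ic_I^2:\xi=\sum_Ic_I\mathbf 1_I\}$, where $I$ ranges over the dyadic subintervals of $\{1,\dots,\nu\}$. The representation by singletons gives the first bound. Each index lies in $\Lambda$ intervals, so the Cauchy–Schwarz inequality gives the second. Finally, $\mathcal K$ is the convex hull of $0$ and the vectors $\mathbf 1_{\{i,\dots,\nu\}}$. Each set $\{i,\dots,\nu\}$ is a disjoint union of at most $\Lambda$ dyadic intervals, which gives the third bound. ∎

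Write points of $\mathbb R^{\nu+1}$ as $z=(\xi,t)$. For $d\in\mathbb R^{\nu+1}$, let $\bar d$ denote its first $\nu$ coordinates. Set $t_0:=5\sqrt\nu$.

**Lemma 8.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $0<\theta\le1/18$, put $D:=\theta^2\Lambda$ and $\rho:=\theta\sqrt\nu$, and suppose that $D\le1\le\rho$. Then there are convex $1$-smooth functions $\Theta$ on $\mathbb R^{\nu+1}$ and $\Theta_0$ on $\mathbb R^\nu$, and a number $\gamma\in[0,3D]$, such that:*

*(a) $\Theta(0)=0$, $\nabla\Theta(0)=(0,-D/\rho)$, and $\Theta_0\ge\Theta_0(0)=0$;*

*(b) $\Theta(\xi,t_0)=\Theta_0(\xi)-\gamma$ and $\nabla\Theta(\xi,t_0)=(\nabla\Theta_0(\xi),0)$ for all $\xi$;*

*(c) if $\xi_i=1$ for all $i>k$, then $\partial_i\Theta_0(\xi)=0$ for all $i>k$;*

*(d) for almost every $z=(\xi,t)$ with $\|z\|<\rho$, and for all $d$,*

$$
\langle\nabla^2\Theta(z)d,d\rangle\ge c_0\Big(Q(\bar d)+\frac{Q(\xi)+D}{\rho^2}\|d\|^2\Big).
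$$

The proof is given in Appendix A.

**Theorem 4 (Lower bound for couplings with a Lipschitz Jacobian).** *Fix $N\ge1$, constants $\ell,R,B>0$, and a deterministic method making at most $N$ calls. There is an instance with $f=h=0$ that satisfies Assumptions 1–3, has $\|J_g(x^*)\|\le\ell R/N$ at every saddle point, and on which*

$$
P(\hat x)-P^*\gtrsim\frac{\ell BR^2}{N\log(N+1)} .
$$

*Proof.* Let $\nu$ be the power of two with $2N\le\nu<4N$, and set

$$
\theta:=\frac{c_0}{108\Lambda},\qquad\kappa:=\frac{c_0\theta}{18}.
$$

Then $D=\kappa/6\le1$ and $\kappa/\rho\le1/(18\sqrt\nu)$. The condition $\rho\ge1$ holds once $N$ exceeds an absolute constant. For smaller $N$, the assertion follows from Theorem 3(iii). We may therefore apply Lemma 8, and we note that $\gamma\le\kappa/2$.

*Step 1: the cutoff.* Let $U:=\{z:\|z\|<\rho\}$, and define

$$
\chi(z):=1-\big(1-\|z\|^2/\rho^2\big)_+^2,\qquad\psi_i(z):=\chi(z)\,\xi_i\quad(1\le i\le\nu).
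$$

Each $\psi_i$ has a Lipschitz gradient, equals $\xi_i$ outside $U$, and satisfies $\psi_i(0)=0$ and $\nabla\psi_i(0)=0$. On $U$ we have $\|\nabla\chi\|\le2/\rho$ and $\|\nabla^2\chi\|\le8/\rho^2$. So for $\psi=\sum_ic_i\psi_i$ and $z\in U$,

$$
|\langle\nabla^2\psi(z)d,d\rangle|\le\frac4\rho\|d\|\,|\langle c,\bar d\rangle|+\frac8{\rho^2}|\langle c,\xi\rangle|\,\|d\|^2. \tag{13}
$$

In particular, $\psi$ is $(12\|c\|/\rho)$-smooth.

By Lemma 7, $\theta|\langle c,\xi\rangle|\le\|c\|_1\sqrt{DQ(\xi)}$, and likewise for $\bar d$. Combining this with (13) and Young's inequality, we get

$$
\theta\,|\langle\nabla^2\psi(z)d,d\rangle|\le6\|c\|_1\Big(Q(\bar d)+\frac{Q(\xi)+D}{\rho^2}\|d\|^2\Big).
$$

In view of Lemma 8(d), we conclude that

$$
\Theta+\kappa\sum_ic_i\psi_i\ \text{ is convex if }\|c\|_1\le3,\ \text{ and strongly convex on }U\text{ if }\|c\|_1\le1. \tag{14}
$$

*Step 2: the chain.* Let $p=q=\nu+1$, $x^\circ:=(\mathbf 1,t_0)$ and $z=(\xi,t):=x^\circ-x$. Define

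$$
\begin{aligned}
\phi_0&:=\Theta(z)+\Theta_0(\xi),\\
\phi_i&:=\phi_0+\kappa\psi_i(z)\qquad(1\le i\le\nu),\\
\phi_{\nu+1}&:=2\Theta_0(\xi)+(\kappa-\gamma)\,t/t_0 .
\end{aligned}
$$

The function $\phi_{\nu+1}$ is convex. The functions $2\phi_{i-1}-\phi_i$ with $i\le\nu$ are convex by (14). So is

$$
2\phi_\nu-\phi_{\nu+1}=2(\Theta+\kappa\psi_\nu)-(\kappa-\gamma)\,t/t_0.
$$

Hence (C1) holds.

Let $x\in E_k$ with $k\le2N-2$. Then $t=t_0>\rho$, so $\chi=1$ near $z$, and $\xi_i=1$ for $i>k$. Near this point, $g_1=\kappa\xi_1$ and $g_i=\kappa(\xi_i-\xi_{i-1})$ for $2\le i\le\nu$. These functions satisfy the requirements of (C2). By Lemma 8(b),

$$
g_{\nu+1}(x)=\Theta_0(\xi)-\Theta(\xi,t_0)-\kappa+(\kappa-\gamma)=0 .
$$

By Lemma 8(b) and (c), $\nabla g_0(x)\in E_k$. Hence (C2) holds.

*Step 3: the saddle point and the error.* All $\phi_i$ vanish at $z=0$. The gradients of $\phi_\nu$ and $\phi_{\nu+1}$ with respect to $z$ at this point are $(0,-D/\rho)$ and $(0,(\kappa-\gamma)/t_0)$. They point in opposite directions. So some convex combination $\phi$ of these two functions, with positive weights, has zero gradient there.

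By (14), $x^\circ$ is the only minimizer of $\phi$. Therefore $P^*=0$, and every primal solution satisfies $V^\top x=x^\circ$. On $E_{2N}$ we have $t=t_0$, so the error is at least

$$
\inf_{E_{2N}}\phi_{\nu+1}\ge\kappa-\gamma\ge\frac\kappa2=\frac{c_0^2}{3888\,\Lambda}. \tag{15}
$$

*Step 4: the constants.* Take $b_0=b_{\nu+1}=\sqrt\nu$ and $b_i=1$ otherwise. Then $B=\sqrt{3\nu}$ and $R=\sqrt{26\nu}$.

The function $g_0$ is $2$-smooth, and $g_{\nu+1}$ is $3$-smooth. If $\|c\|\le1$, then $\sum_{i=1}^\nu c_ig_i=\kappa\sum_ic_i'\psi_i$ with $\|c'\|\le2$. By (13), this sum is smooth with constant $24\kappa/\rho\le2/\sqrt\nu$. Hence $\ell=7/\sqrt\nu$ is admissible, and $\ell BR^2\lesssim N$.

At $x^\circ$, only $g_0$ and $g_{\nu+1}$ have nonzero gradients. So at every saddle point,

$$
\|J_g(x^*)\|\le\frac1{\sqrt\nu}\Big(\frac{2D}\rho+\frac\kappa{t_0}\Big)\le\frac1\nu\le\frac{\ell R}N .
$$

Since $\Lambda\lesssim\log(N+1)$, the theorem follows from (15) and rescaling. ∎

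### 4.4. Minimax rates

**Theorem 5 (Minimax errors of deterministic methods).** *For all $N\ge1$, $R,B,L,\ell>0$ and $M_*\ge0$,*

$$
\varepsilon_N^{L}\asymp\frac{LR^2}N+\frac{M_*RB}N,\qquad\qquad\varepsilon_N^{\rm quad}\asymp\frac{\ell BR^2}{N^{4/3}}+\frac{M_*RB}N .
$$

*If $M_*\ge\ell R/N$, then*

$$
\frac{\ell BR^2}{N\log(N+1)}+\frac{M_*RB}N\ \lesssim\ \varepsilon_N^{\ell}\ \lesssim\ \frac{\ell BR^2}N+\frac{M_*RB}N .
$$

*The upper bounds on $\varepsilon_N^L$ and $\varepsilon_N^\ell$ are attained by PDAce.*

*Proof.* Theorem 1 with $K=\lceil N/3\rceil$ gives the upper bounds on $\varepsilon_N^L$ and $\varepsilon_N^\ell$. For $\varepsilon_N^{\rm quad}$, use Theorem 2 with $T=\lfloor(N/5)^{1/3}\rfloor$ if $N\ge5$, and Theorem 1 otherwise.

The affine instance of Theorem 3(i) belongs to all three classes and gives the term $M_*RB/N$. The other terms come from Theorem 3(ii), Theorem 3(iii) and Theorem 4. The maximum of two lower bounds is at least half of their sum. ∎

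## 5. Conclusion and discussion

For bounded dual domains and globally smooth couplings, the regional Jacobian bound in the analysis of PDAce can be replaced by the Jacobian norm at a saddle point. The same replacement is impossible in the accelerated rate (3) for deterministic methods on general dual domains. The resulting rate of PDAce is optimal in terms of $L$. In terms of $\ell B$, it is optimal up to one logarithm when $M_*\ge\ell R/N$. Quadratic couplings allow a partial acceleration, with exponent exactly $4/3$.

Several questions are not settled here. We do not know whether the logarithm in Theorem 4 can be removed. For nonquadratic couplings with $M_*=0$, our bounds leave a gap between $N^{-4/3}$ and $N^{-1}$. The resisting oracle relies on exact orthogonality, so it does not cover randomized methods. Finally, the hard dual domains are built for the purpose, and particular domains may admit faster methods.

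## Appendix A. Proof of Lemma 8

Let $U:=\{z:\|z\|<\rho\}$ and $\mathcal B:=\{\xi:\|\xi-\mathbf 1\|\le2\sqrt\nu\}$. Write $d_{\mathcal K}(\xi)$ for the distance from $\xi$ to $\mathcal K$, and define

$$
S(\xi):=d_{\mathcal K}(\xi)^2+Q(\xi)+D,\qquad r(z):=5+\frac{2t}\rho-\sqrt{1+\frac{\|z\|^2}{\rho^2}} .
$$

The function $\sqrt S$ is convex, since it is the Euclidean norm of three nonnegative convex functions. The function $r$ is concave. On $U$ we have

$$
1\le r\le6,\qquad\|\nabla r\|\le\frac3\rho,\qquad-\nabla^2r\succeq\frac{I}{3\rho^2},\qquad S\le3\rho^2. \tag{16}
$$

Now set

$$
W_1(z):=\frac{S(\xi)}{r(z)}-\frac D4+\frac{Dt}{8\rho},\qquad W_2(z):=\frac{d_{\mathcal K}(\xi)^2}6+\iota_{\mathcal B}(\xi)+D\Big(\frac t\rho-2\Big),
$$

with $W_1:=+\infty$ where $r\le0$. On $\{s\ge0,\ r>0\}$, the function $s^2/r$ is convex, nondecreasing in $s$ and nonincreasing in $r$. Hence $W_1$ is convex. It is closed because $S\ge D>0$. Define

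$$
W:=\max\{W_1,W_2\},\qquad\Theta(z):=\operatorname{env}W(z)-\frac{Dt}\rho,
$$

$$
\Theta_0:=\operatorname{env}\big(\tfrac16d_{\mathcal K}^2+\iota_{\mathcal B}\big),\qquad\gamma:=2D+\frac{D^2}{2\rho^2}.
$$

Then $\gamma\le3D$, and $\Theta$ and $\Theta_0$ are convex and $1$-smooth by Lemma 1.

*Proof of (a).* On $U$ we have $\xi\in\mathcal B$ and

$$
W_1\ge\tfrac16d_{\mathcal K}^2-\tfrac5{24}D>\tfrac16d_{\mathcal K}^2-D\ge W_2.
$$

So $W=W_1$ on $U$. At the origin, $S=D$, $\nabla S=0$, $r=4$ and $\nabla r=(0,2/\rho)$. Thus $W(0)=0$ and $\nabla W(0)=0$. It follows that $\operatorname{Prox}_W(0)=0$, and that $\operatorname{env}W$ and its gradient vanish at $0$. This gives the claims about $\Theta$. The claim about $\Theta_0$ holds because $0\in\mathcal K\cap\mathcal B$.

*Proof of (b).* Let $\xi\in\mathcal B$ and $t\ge4\sqrt\nu$. Since $\|\xi\|\le3\sqrt\nu$, we have $r(z)\ge(t-3\sqrt\nu)/\rho\ge1/\theta$. Lemma 7 gives $Q\le2d_{\mathcal K}^2+2\Lambda$. Moreover, $t/\rho\ge4/\theta\ge72$, so $2\theta\Lambda=2D/\theta\le Dt/(2\rho)$. Therefore

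$$
W_1(z)\le3\theta d_{\mathcal K}^2+2\theta\Lambda+\theta D-\frac D4+\frac{Dt}{8\rho}\le\frac{d_{\mathcal K}^2}6+\frac{5Dt}{8\rho}\le W_2(z). \tag{17}
$$

The function $W_2$ is separable in $\xi$ and $t$, and

$$
\operatorname{env}W_2(\xi,t)=\Theta_0(\xi)+Dt/\rho-\gamma.
$$

Since $W\ge W_2$, we get $\Theta(\xi,t)\ge\Theta_0(\xi)-\gamma$ everywhere.

For any $\xi\in\mathbb R^\nu$, the point $\operatorname{Prox}_{W_2}(\xi,t_0)$ has its first block in $\mathcal B$, and its last coordinate is $t_0-D/\rho\ge4\sqrt\nu$. By (17), $W=W_2$ at that point. So $\Theta(\xi,t_0)=\Theta_0(\xi)-\gamma$. The nonnegative differentiable function $\Theta-\Theta_0+\gamma$ thus attains its minimum at every point $(\xi,t_0)$, and its gradient vanishes there.

*Proof of (c).* Let $\Pi$ replace all coordinates with index $i>k$ by $1$. This map is nonexpansive, and it maps each of $\mathcal K$ and $\mathcal B$ into itself. Hence it does not increase $\frac16d_{\mathcal K}^2+\iota_{\mathcal B}$. If $\Pi\xi=\xi$, it does not increase the distance to $\xi$ either. By uniqueness, the proximal point of $\xi$ is then fixed by $\Pi$. The gradient formula in Lemma 1 gives (c).

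*Proof of (d).* Let $z\in U$ and $\zeta:=\operatorname{Prox}_W(z)$. By nonexpansiveness, $\zeta\in U$, and so $z=\zeta+\nabla W(\zeta)$.

The function $d_{\mathcal K}^2$ has a Lipschitz gradient, so $S$ is twice differentiable almost everywhere. The map $I+\nabla W$ is Lipschitz on $U$, so it maps null sets to null sets. Consequently, for almost every $z\in U$, both $S$ and $W$ are twice differentiable at $\zeta$. With $\Gamma:=\nabla^2W(\zeta)$, we then have $\nabla^2\Theta(z)=\Gamma(I+\Gamma)^{-1}$. Equivalently,

$$
\langle\nabla^2\Theta(z)d,d\rangle=\min_e\big\{\langle\Gamma e,e\rangle+\|d-e\|^2\big\}. \tag{18}
$$

Fix such a $z$. Below, $S$ and $r$ are evaluated at $\zeta$, and primes denote derivatives at $\zeta$ in the direction $d$. The convexity of $\sqrt S$ gives $(S')^2\le2SS''$. Using (16), we obtain

$$
\begin{aligned}
\langle\Gamma d,d\rangle&=\frac{S''}r-\frac{2S'r'}{r^2}+\frac{2S(r')^2}{r^3}-\frac{Sr''}{r^2}\\
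&\ge\frac16\Big(\sqrt{S''}-\frac{\sqrt{2S}\,|r'|}r\Big)^2+\frac{S\|d\|^2}{108\rho^2}.
\end{aligned}
$$

It follows that $S\|d\|^2/\rho^2\le108\langle\Gamma d,d\rangle$, and that

$$
2Q(\bar d)\le S''\le12\langle\Gamma d,d\rangle+\frac{36S\|d\|^2}{\rho^2}\le3900\langle\Gamma d,d\rangle .
$$

Thus the quadratic form $\mathcal A(d):=Q(\bar d)+S\|d\|^2/\rho^2$ satisfies $\mathcal A(d)\le2100\langle\Gamma d,d\rangle$. By (16), it also satisfies $\mathcal A(d)\le4\|d\|^2$. Since $\mathcal A(d)\le2\mathcal A(e)+2\mathcal A(d-e)$, formula (18) yields

$$
\langle\nabla^2\Theta(z)d,d\rangle\ge\frac{\mathcal A(d)}{4200}. \tag{19}
$$

It remains to compare $S$ at $\zeta$ with $Q(\xi)+D$ at $z$. At $\zeta$ we have $\|\nabla S\|\le2d_{\mathcal K}+2\sqrt Q\le4\sqrt S$. Hence, by (16),

$$
\|z-\zeta\|=\|\nabla W(\zeta)\|\le4\sqrt S+\frac{3S}\rho+\frac D{8\rho}\le10\sqrt S .
$$

Therefore $\sqrt{Q(\xi)}\le\sqrt{Q(\bar\zeta)}+\|z-\zeta\|\le11\sqrt S$, and so $Q(\xi)+D\le122S$. Together with (19), this proves (d) with $c_0=1/(4200\cdot122)$. ∎
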